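\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dl}{\delta_{\rm lin}}

\begin{document}

\title{On RIC Bounds of Nonlinear Sensing Maps: The Exact Threshold
for Sparse Recovery Using $\ell_q$ Quasi Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, for each $q\in(0,1)$, the bound on the
Restricted Isometry Constant (RIC) $\delta_{2k}$ of a nonlinear sensing
map that guarantees recovery of all $k$-sparse vectors from noiseless
data by $\ell_q$ minimization. The RIC is taken over all pairs of points
whose difference is $2k$-sparse. We give an explicit $\delta^*(q)$ such
that $\delta_{2k}<\delta^*(q)$ implies recovery for every $k$, while any
larger bound admits a counterexample for all large $k$. The function
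$\delta^*$ is the minimum of two curves, which come from two different
extremal maps. It lies strictly below the known sharp bound for
matrices. It is also the exact limit of the norm comparison by which
Hsia and Sheu obtained the condition $\delta_{2k}\le1/2$ for
$q\le0.9181$. We have $\delta^*(0.9181)\approx0.638$, and
$\delta^*(q)\to1/2$ as $q\to1$.
\end{abstract}

\section{Introduction}

Let $F:\R^n\to\R^m$ be a sensing map and let $x^*\in\R^n$ be $k$-sparse,
that is, $\|x^*\|_0\le k$. For $q\in(0,1)$ we try to find $x^*$ from
$F(x^*)$ by solving
\begin{equation}
\min\{\|x\|_q\mid F(x)=F(x^*),\ x\in\R^n\}.\label{lq}
\end{equation}
We say that $x^*$ is \emph{recovered} if it is the unique global
minimizer. The map $F$ need not be linear. Its quality is measured as
follows.

\begin{defi}
The restricted isometry constant $\delta_s(F)$ is the smallest $\delta$
such that
\[
(1-\delta)\|y-x\|_2^2\le\|F(y)-F(x)\|_2^2\le(1+\delta)\|y-x\|_2^2
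\]
for all $x,y\in\R^n$ with $\|y-x\|_0\le s$.
\end{defi}

For $F(x)=\Phi x$ this is the RIC of Cand\`es and Tao \cite{CT}. The
points $x,y$ are allowed to be dense because a condition on sparse
points alone says nothing about the dense competitors in (\ref{lq}). If
$\delta_{2k}(F)<1$, then $x^*$ is the unique sparsest solution of
$F(x)=F(x^*)$.

For matrices, Mo and Li \cite{ML} obtained the bound $0.4931$ for
$\ell_1$ minimization, and Lai and Liu \cite{LL} obtained the bound
$1/2$ for small $q$. Hsia and Sheu sharpened the latter result.

\begin{theorem}[\cite{HS}]\label{thm:HS}
Let $F$ be linear. Every $k$-sparse vector is recovered if
$\delta_{2k}\le1/2$ and $q\in(0,0.9181]$, or if $\delta_{2k}\le0.4931$
and $q\in(0,1)$.
\end{theorem}

The linear problem is now solved. Cai and Zhang \cite{CZ} proved the
sharp bound $1/\sqrt2$ for $q=1$. For $q<1$, Zhang and Li \cite{ZL}
matched the examples of Davies and Gribonval \cite{DG}. Put
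\[
L_q=\min_{\nu>1}\frac{\nu^{2/q}+1}{\nu-1},\qquad \dl(q)=\frac{L_q}{L_q+2}.
\]

\begin{theorem}[\cite{DG,ZL}]\label{thm:lin}
If $F$ is linear and $\delta_{2k}<\dl(q)$, then every $k$-sparse vector
is recovered. No larger constant has this property for all $k$.
\end{theorem}

Less is known for nonlinear maps. Blumensath \cite{Bl} analyzed
iterative hard thresholding when the linearizations are restricted
isometries and the linearization error is small. Ehler, Fornasier and
Sigl \cite{EFS} studied quasi-linear maps, and Chen and Maleki \cite{CM}
studied instance optimality. The closest work is that of Sun and Tang
\cite{ST}. They proved stable recovery by norm minimization when the
increments of $F$ along sparse directions are close to those of one
linear map with small RIC. These works give sufficient conditions. We
know of no published counterpart of Theorem \ref{thm:lin}.

We prove such a counterpart for every $q\in(0,1)$. Define
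\begin{equation}
D_q=\min_{\nu\ge3}\frac{\nu^{2/q}+2-\nu}{(\nu-1)^2},\qquad
\delta^*(q)=\min\left\{\sqrt{\frac{L_q-1}{L_q+3}},\
\frac{D_q}{D_q+1}\right\}.\label{dstar}
\end{equation}
Theorem \ref{thm:main} states that $\delta_{2k}(F)<\delta^*(q)$ implies
recovery, with no assumption that $F$ is close to a linear map. It also
states that any larger bound fails for all large $k$, even among maps
with $m=O(k\log(en/k))$. Some rounded values are listed below.
\begin{center}
\begin{tabular}{c|ccccccc}
$q$&0.5&0.7&0.8&0.9&0.9181&0.99&$\to1$\\ \hline
$\dl(q)$&0.858&0.799&0.768&0.738&0.732&0.710&$1/\sqrt2$\\
$\delta^*(q)$&0.857&0.796&0.765&0.661&0.638&0.525&$1/2$
\end{tabular}
\end{center}
Numerically, the two terms in (\ref{dstar}) cross at $q\approx0.804$.
Nonlinearity costs very little below this exponent, and the cost grows
quickly above it.

The question is suggested by the proof of Theorem \ref{thm:HS}. That
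proof splits a null vector into a sparse part and a remainder, and
compares only the norms of their images. Such a comparison remains valid
for nonlinear maps. Our examples therefore show how far it can be
improved, even for matrices: exactly up to $\delta^*(q)$ (Remark
\ref{rem:method}).

Section 2 proves the inequality behind the sufficient condition. The
main work is in Section 3, where we construct maps that attain its
consequence with equality. Section 4 combines the two. The extremal
vectors have two levels, as in \cite{DG}. Theorems \ref{thm:HS} and
\ref{thm:lin} are not used in the proofs.

\section{A Key Inequality}

Throughout, $\delta\in(0,1)$ and $\lambda=2\delta/(1-\delta)$. After $F$
is divided by $\sqrt{1-\delta}$, the condition $\delta_{2k}(F)\le\delta$
reads
\begin{equation}
\|d\|_2^2\le\|F(x+d)-F(x)\|_2^2\le(1+\lambda)\|d\|_2^2,
\qquad x\in\R^n,\ \|d\|_0\le2k.\label{N}
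\end{equation}
We first bound the increments of $F$ in directions that are not sparse.

\begin{lemma}\label{lem:key}
Let $F$ satisfy (\ref{N}) and let $x,z\in\R^n$. Let $\pi_i\in[0,1]$
satisfy $\sum_i\pi_i\le2k$, with $\pi_i>0$ whenever $z_i\ne0$. Then
\begin{equation}
\|F(x+z)-F(x)\|_2^2\le\|z\|_2^2+\lambda\sum_{\pi_i>0}\frac{z_i^2}{\pi_i}.
\label{key}
\end{equation}
\end{lemma}

The weighted sum is the variational form \cite{MPS} of the support norm
of \cite{AFS}. The proof uses pipage rounding \cite{AS}, and is related
to the sparse representation of polytopes in \cite{CZ}.

\begin{proof}
Suppose first that $F(x)=\Phi x$. The quadratic form
$B(v)=\|\Phi v\|_2^2-\|v\|_2^2$ satisfies $0\le B(v)\le\lambda\|v\|_2^2$
on $2k$-sparse vectors. Put $a_i=z_i/\pi_i$, with $a_i=0$ if $\pi_i=0$,
and
\[
f(X)=B(a_1X_1,\ldots,a_nX_n)-\lambda\sum_ia_i^2X_i,\qquad X\in[0,1]^n.
\]
Since $B\ge0$ on $2$-sparse vectors, $f$ is convex along $e_i$ and along
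$e_i-e_j$. Start at $X=(\pi_i)$. While two coordinates are fractional,
move along $\pm(e_i-e_j)$, without decreasing $f$, until one of them
becomes integral. If one fractional coordinate remains, round it up or
down without decreasing $f$. We reach a $0$--$1$ vector with at most
$2k$ ones, where $f\le0$. Hence $f\le0$ at the starting point, which is
(\ref{key}).

A general $F$ is Lipschitz, as one sees by changing one coordinate at a
time. By Rademacher's theorem it is differentiable almost everywhere,
and each of its Jacobians satisfies (\ref{N}). By Fubini's theorem,
$F(x+z)-F(x)=\int_0^1F'(x+tz)z\,dt$ for almost every $x$. The linear
case gives (\ref{key}) for these $x$, and continuity gives it for all
$x$.
\end{proof}

For $\nu>1$ we always write $A=\nu-1$. Define the continuous function
\begin{equation}
g_\lambda(\nu)=\left\{\begin{array}{ll}
\left(\lambda+\dfrac1{\lambda+1}\right)A-1,&1<\nu\le2,\\[3mm]
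\dfrac{(\lambda+1)A-1}{1+(2-A)/\lambda},&2\le\nu\le3,\\[4mm]
\dfrac\lambda2A^2+A-1,&\nu\ge3.
\end{array}\right.\label{g}
\end{equation}

\begin{lemma}\label{lem:nec}
Let $F$ satisfy (\ref{N}), and let $F(x+h)=F(x)$ with $h\ne0$. Let $T_0$
index the $k$ entries of $h$ of largest magnitude. If
$\|h_{T_0}\|_q\ge\|h_{T_0^c}\|_q$, then $\nu^{2/q}\le g_\lambda(\nu)$
for some $\nu>1$.
\end{lemma}

\begin{proof}
By (\ref{N}), $h$ is not $2k$-sparse. Let $T_1$ index the next $k$
entries, and put $S=T_0\cup T_1$ and $z=h_{S^c}\ne0$. Replacing $F$ by
$F(c\,\cdot)/c$, we may assume $\min_{i\in T_1}|h_i|=1$. Write
$\|z\|_1=Ak$ and $\|h_{T_0}\|_2^2=H^2k$. Since $\|z\|_\infty\le1$, we
have $\|z\|_2^2\le Ak\le\|z\|_q^q$. By H\"older's inequality,
\[
kH^q\ge\|h_{T_0}\|_q^q\ge\|h_{T_0^c}\|_q^q\ge k+Ak=k\nu .
\]
It remains to show that $H^2\le g_\lambda(\nu)$.

Use the weight $\alpha_0=\min\{1,(2-A)_+\}$ on $T_0$, the weight
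$\alpha_1=(1-A)_+$ on $T_1$, and $\pi_i=|z_i|\min\{1,2/A\}$ on $S^c$.
These weights sum to $2k$. Let $u_i=(1+\pi_i/\lambda)h_i$ on $S$ and
$u_i=0$ elsewhere. By (\ref{N}) and Lemma \ref{lem:key},
\[
\|u\|_2^2\le\|F(x+u)-F(x+h)\|_2^2
\le\|h-u\|_2^2+\lambda\sum_{\pi_i>0}\frac{(h_i-u_i)^2}{\pi_i}.
\]
Collecting the terms indexed by $S$ on the left gives
$\sum_{i\in S}(1+\pi_i/\lambda)h_i^2$ there. Therefore
\[
\left(1+\frac{\alpha_0}\lambda\right)H^2+1+\frac{\alpha_1}\lambda
\le A+\lambda A\max\{1,A/2\}.
\]
In each range of (\ref{g}), this is $H^2\le g_\lambda(\nu)$.
\end{proof}

\section{Two Extremal Maps}

In this section $\nu k$ is an integer, $n=k+\nu k$, and
\begin{equation}
h=(\underbrace{H,\ldots,H}_{k},\underbrace{1,\ldots,1}_{\nu k}),
\qquad H=\sqrt{g_\lambda(\nu)}\ge1.\label{h}
\end{equation}
The proof of Lemma \ref{lem:nec} shows that no map satisfying (\ref{N})
could identify $0$ and $h$ if $H$ were any larger. We construct maps
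that do so at this value of $H$. We write $[t]_a^b$ for the point of
$[a,b]$ nearest to $t$.

The first map treats short tails. It projects along $h$ and restores the
lost distance by two piecewise affine measurements.

\begin{lemma}\label{lem:short}
If $\lambda\ge6$ and $1<\nu\le2$, there is a map $F$ satisfying
(\ref{N}) with $F(0)=F(h)$. All but two of its components are linear.
\end{lemma}

\begin{proof}
Put $\kappa=\lambda+1$, $\mu=\lambda+1/\kappa$,
$\varepsilon=\kappa^{-2}\le1/49$ and $j=Ak=n-2k$. Then
$\|h\|_2^2=(\mu+1)j$, and the squares of any $2k$ entries of $h$ sum to
at most $\mu j$. For index sets $I$ of size $j$, define
\[
\tau(x)=\frac{\langle x,h\rangle}{\|h\|_2^2},\qquad
M_I(x)=\frac1j\sum_{i\in I}\frac{x_i}{h_i},\qquad
T(x)=\max_IM_I(x)-\tau(x).
\]
If $y-x$ is $2k$-sparse, then $x$ and $y$ agree on some such $I$. Hence
\begin{equation}
T(x)+T(h-y)\ge\tau(y)-\tau(x).\label{T}
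\end{equation}
Define $Y(x)$ and $Z(x)$ on a left zone and a middle zone by
\[
\begin{array}{lll}
Y=[T]_{1.8|\tau|}^{1.08-1.8\tau},&Z=2(\tau-\varepsilon Y),
&\tau\le0.3,\\[1mm]
Y=2.7(0.5-\tau),&Z=0.6-1.08\varepsilon,&0.3\le\tau\le0.7.
\end{array}
\]
Extend them to the right zone $\tau\ge0.7$ by the symmetry
\begin{equation}
Y(h-x)=-Y(x),\qquad Z(h-x)=Z(x),\label{sym}
\end{equation}
which already holds in the middle zone. Both functions are continuous
and piecewise affine, and both vanish at $0$ and $h$. Set
\[
F(x)=\big(x-\tau(x)h,\ \|h\|_2Y(x),\ \|h\|_2Z(x)\big).
\]
Then $F(0)=F(h)$. If $d=y-x$ and $\Delta$ denotes the increment from $x$
to $y$, then
\begin{equation}
\|\Delta F\|_2^2=\|d\|_2^2+\|h\|_2^2
\big((\Delta Y)^2+(\Delta Z)^2-(\Delta\tau)^2\big).\label{inc}
\end{equation}

\emph{Lower bound.} Let $d$ be $2k$-sparse with $\Delta\tau\ge0$. We
show that $(\Delta Y,\Delta Z)$ has length at least $\Delta\tau$. By
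(\ref{sym}), three cases suffice.

(i) Both points are in the left zone. Then
$\Delta\tau=\varepsilon\Delta Y+\Delta Z/2$, and $\varepsilon^2+1/4<1$.

(ii) The point $y$ is in the middle zone. The function
$-Y/2.7+0.9Z-\tau$ is constant on that zone. At a point of the left zone
with $\tau=0.3-\alpha$, we have $|Y-0.54|\le1.8\alpha$. There the
function exceeds the constant by
\[
-(Y-0.54)(1/2.7+1.8\varepsilon)-0.8\alpha\le0.
\]
Thus $\Delta\tau\le-\Delta Y/2.7+0.9\Delta Z$, and $2.7^{-2}+0.9^2<1$.

(iii) The point $x$ is in the left zone and $y$ is in the right zone.
Put $\alpha=\tau(x)$, $\beta=\tau(h-y)$, $Y_1=Y(x)$ and $Y_2=Y(h-y)$.
Then $\Delta\tau=1-\alpha-\beta$ and $-\Delta Y=Y_1+Y_2$. If
$Y_1\ge T(x)$ and $Y_2\ge T(h-y)$, apply (\ref{T}). Otherwise, by
(\ref{sym}), we may assume $Y_1=1.08-1.8\alpha$. With
$p=1/1.08+2\varepsilon/3$ and $Y_2\ge1.8|\beta|$, we get
\[
-p\Delta Y-\frac{\Delta Z}3\ge\frac{Y_1+Y_2}{1.08}+\frac23(\alpha-\beta)
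\ge1-\alpha+\frac53|\beta|-\frac23\beta\ge\Delta\tau,
\]
and $p^2+1/9<0.994$.

\emph{Upper bound.} A segment splits into finitely many pieces on which
$F$ is affine. By the triangle inequality it suffices to treat one
piece, with $2k$-sparse increment $d$. Write $\tau=\tau(d)$.

Suppose that $Y$ and $Z$ are functions of $\tau(x)$ alone on this piece.
Then
\[
(\Delta Y)^2+(\Delta Z)^2\le
\max\{2.7^2,\ 1.8^2+4(1+1.8\varepsilon)^2\}\tau^2\le7.6\tau^2.
\]
Also $\|h\|_2^2\tau^2\le\frac\mu{\mu+1}\|d\|_2^2$ and
$\lambda\frac{\mu+1}\mu\ge6+\frac67>6.6$. So (\ref{inc}) gives the upper
bound.

On any other piece, $\Delta Y=M-\tau$ and $|\Delta Z|=2|t|$, where
$M=M_I(d)$ for some $I$ and $t=\tau-\varepsilon(M-\tau)$. Note that
$(\mu+1)\tau=\kappa t+M/\kappa$. By (\ref{inc}), we must show that
\begin{equation}
(\kappa-1/\kappa)M^2-2\kappa Mt+4(\mu+1)t^2\le\lambda\|d\|_2^2/j.
\label{goal}
\end{equation}
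Let $w_i=1/h_i$ on $I$ and $w_i=0$ elsewhere. For real $a,b$, the
squares of any $2k$ entries of $ah+bw$ sum to at most
\[
j\big(\mu a^2+(2ab+b^2)_+\big)\le
j\left(\mu a^2+\frac{(\lambda b+\kappa a)^2}{\lambda^2-1}\right).
\]
Here we used
$(\lambda b+\kappa a)^2-(\lambda^2-1)(2ab+b^2)=(\kappa a+b)^2$. On the
other hand,
\[
\frac{\langle ah+bw,d\rangle}j
=a\left(\kappa t-\frac{\mu M}\lambda\right)
+(\lambda b+\kappa a)\frac M\lambda .
\]
Apply the Cauchy-Schwarz inequality on the support of $d$, and optimize
over $a$ and $\lambda b+\kappa a$. This gives
\[
\frac{\lambda\|d\|_2^2}j\ge
\frac\lambda\mu\left(\kappa t-\frac{\mu M}\lambda\right)^2
+\frac{\lambda^2-1}\lambda M^2
=\left(\kappa-\frac1\kappa\right)M^2-2\kappa Mt
+\frac{\lambda\kappa^2}\mu t^2 .
\]
Since $\lambda\kappa^2/\mu\ge6\kappa\ge4(\mu+1)$, (\ref{goal}) follows.
\end{proof}

The second map treats long tails. It winds the mean of the first $k$
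coordinates around a circle. The next lemma will show that the chords of
this circle are long enough.

\begin{lemma}\label{lem:scalar}
Let $0<\beta\le0.31$, let $\sigma,w\ge0$, and put
$\chi=(1+2\beta)|\sin\pi\sigma|/\pi$. Suppose that either
$w\ge\max\{1,\sigma\}$, or $\sigma<1$ and
$w\ge\sigma+\beta^2(\sigma-1/2)$. Then
\begin{equation}
\chi^2\ge(1+\beta)\sigma^2\qquad\hbox{or}\qquad
\chi^2+w^2-\sigma^2-4\beta w(1-\sqrt w)\ge0.\label{alt}
\end{equation}
\end{lemma}

\begin{proof}
If $w\ge\max\{1,\sigma\}$, the second inequality is clear. So assume the
other hypothesis.

Let $\sigma\le2/3$. Then $\sigma^2-w^2\le\beta^2/8$ and
$4w(1-\sqrt w)\le16/27$. Hence the second inequality holds whenever
$\chi^2\ge0.64\beta$. For $\sigma\in[1/3,2/3]$ this follows from
$\chi^2\ge3(1+2\beta)^2/(4\pi^2)$ and $(1+2\beta)^2\ge8.46\beta$. Define
$\sigma_0>0$ by $\sigma_0^2=0.9\beta/(1+2\beta)$. For
$\sigma\le\sigma_0$,
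\[
\chi\ge(1+2\beta)(1-5\sigma^2/3)\sigma\ge(1+\beta/2)\sigma,
\]
so the first inequality holds. For $\sigma_0\le\sigma\le1/3$, the
monotonicity of $\chi$ gives $\chi^2\ge(1+\beta)\sigma_0^2\ge0.72\beta$.

Now let $\sigma=1-y$ with $0<y\le1/3$, so that $w\ge\sigma$. Put
$v=\beta\sqrt\sigma$ and $S=\sin(\pi y)/(\pi y)$. On $[\sigma,\infty)$
the function $w^2-4\beta w(1-\sqrt w)$ has derivative at least
$2\sigma$. Moreover $4\beta\sigma(1-\sqrt\sigma)\le2yv$. So the left
side of the second inequality is at least
\[
(1+2v)^2S^2y^2-2yv+(1-2y)v^2 .
\]
This quadratic in $v$ has a positive leading coefficient and
discriminant $4y^2(1-S^2(1+2y))$. The discriminant is not positive,
because $S^2\ge1-10y^2/3$ and $y\le1/3$.
\end{proof}

\begin{lemma}\label{lem:long}
If $\nu\ge4.4$ and $H\ge\nu+2$, there is a map $F$ satisfying (\ref{N})
with $F(0)=F(h)$. All but four of its components are linear.
\end{lemma}

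\begin{proof}
\emph{Parameters.} Put $\Lambda=\lambda/2$, so that
$H^2=\Lambda A^2+A-1$. Let
\[
b=\frac1A,\qquad B=\Lambda A+1,\qquad\beta=\frac B{H^2}=b(1+H^{-2}).
\]
From $H\ge A+3$ we get $\Lambda\ge1+5b+10b^2$ and
$b\le\beta\le b+b^2/12$. As $b\le1/3.4$, it follows that
\begin{equation}
\beta\le0.31,\qquad\Lambda\ge1+5\beta+8\beta^2.\label{par}
\end{equation}
Further put
\[
\theta=1+\beta^2,\quad\omega=1+2\beta,\quad\eta=2\beta\theta^2,\quad
c=\sqrt{\Lambda+1/\nu},\quad\gamma=c\nu\theta/H .
\]
Since $c^2\nu^2/H^2=(1+b)(1+\beta)$, we have $\gamma\le(1+\beta)\theta$.
Also $c^2\le\Lambda(1+\beta)$ and $\theta^2\le1+2.1\beta^2\le1+\beta$.
By (\ref{par}),
\begin{gather*}
\big((1+\beta)^3+\beta\big)\theta^2\le1+4\beta+8.7\beta^2\le\Lambda,\\
(1+\beta+\beta^2)\theta^2+\omega^2-1\le1+5\beta+8\beta^2\le\Lambda.
\end{gather*}
These two estimates give, respectively,
\begin{equation}
c^2\gamma^2\le\Lambda(\Lambda-\eta/2),\qquad
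\gamma^2+\omega^2-1-\eta\le\Lambda-\eta/2.\label{budget}
\end{equation}
Finally let $\Lambda'=\Lambda-1/(\Lambda A^2)>0$. Using
$H^2\ge\Lambda A^2$, we find
\begin{equation}
\frac{B^2}{\Lambda'H^2}-1=\frac{1+\Lambda A/H^2}{\Lambda A-1}
\le\frac{b(1+b)}{\Lambda-b}\le\frac{\beta(1+\beta)}{1+4\beta}
\le\frac\beta{\theta^2}.\label{rho}
\end{equation}

\emph{The map.} Write $x=(x',x'')\in\R^k\times\R^{\nu k}$. Let $\Pi$
subtract from a vector the mean of its entries, and put
\[
p(x)=\frac1{kH}\sum_ix_i',\qquad a(x)=\frac1k\sum_i[x_i'']_0^1,\qquad
o(x)=\frac1k\sum_ix_i''-a(x).
\]
Let $\varepsilon=\beta^2/(2\theta)$. Let $G:\R\to\R$ be continuous with
$G(0)=0$, with slope $0$ on $[0,\varepsilon]$ and $[1-\varepsilon,1]$,
and with slope $\theta$ elsewhere. Then $G(1)=1$. Let
$C(p)=\frac\omega{2\pi}(\cos2\pi p,\sin2\pi p)$. Choose $e,\psi\in\R^2$
with $\|e\|_2=1$, $\|\psi\|_2=c$ and $\langle e,\psi\rangle=1/(c\nu A)$.
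Define
\[
F(x)=\Big(\sqrt{1+\eta}\,\Pi x',\ \ \Pi x'',\ \ \sqrt k\,HC(p),\ \
\sqrt k\,\big(c(\nu G(p)-a)e+o\psi\big)\Big).
\]
At $h$ we have $(p,a,o)=(1,\nu,0)$, so $F(h)=F(0)$.

Let $d=y-x$ be $2k$-sparse, with the points ordered so that
$\sigma=\Delta p\ge0$. Let $\chi$ be as in Lemma \ref{lem:scalar}, and
write
\[
P=H\sigma,\quad w=\Delta G(p),\quad Q=\Delta a,\quad R=\Delta o,\quad
\|d'\|_2^2=kX^2,\quad\|d''\|_2^2=kY^2 .
\]
Suppose that $d'$ has $\alpha k$ nonzero entries. Both $[t]_0^1$ and
$t-[t]_0^1$ are nondecreasing in $t$. Therefore
\begin{equation}
P^2\le\alpha X^2,\quad(|Q|+|R|)^2\le(2-\alpha)Y^2,\quad
|Q|\le2-\alpha,\quad0\le w\le\theta\sigma.\label{cs}
\end{equation}
Expanding the squares gives $\|\Delta F\|_2^2=\|d\|_2^2+kE$, where
\begin{align*}
E&=\eta(X^2-P^2)-P^2+H^2\chi^2+K,\\
K&=c^2\nu^2w^2-2c^2\nu wQ+\Lambda(Q^2+R^2)+2R(w-Q)/A.
\end{align*}
We must show that $0\le E\le2\Lambda(X^2+Y^2)$.

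\emph{Upper bound.} Put $V=|Q|+|R|$. We have $c\nu w\le\gamma P$,
$H\chi\le\omega P$ and $1/A\le\Lambda\le c^2\nu$. By (\ref{budget}),
(\ref{cs}) and the Cauchy-Schwarz inequality,
\begin{align*}
E&\le\eta X^2+(\gamma^2+\omega^2-1-\eta)P^2+2c\gamma PV+\Lambda V^2\\
&\le\eta X^2+\big(\sqrt{\Lambda-\eta/2}\,P+\sqrt\Lambda\,V\big)^2
\le2\Lambda(X^2+Y^2).
\end{align*}

\emph{Lower bound.} Put $\xi=w-Q$. Minimizing over $R$ gives
\[
K=H^2w^2+2Bw\xi+\Lambda\xi^2+2R\xi/A+\Lambda R^2
\ge H^2w^2+2Bw\xi+\Lambda'\xi^2 .
\]
Minimizing over $\xi$ as well and using (\ref{rho}), we get
$K\ge-\beta H^2\sigma^2$. Hence
\begin{equation}
E/H^2\ge\chi^2-(1+\beta)\sigma^2.\label{low1}
\end{equation}
This settles the case $\sigma=0$. If $\sigma>0$, then $\alpha>0$, and
(\ref{cs}) gives $\xi\ge w-2+\alpha$ and
$\eta(X^2-P^2)\ge2\beta H^2w^2(1/\alpha-1)$. Dropping $\Lambda'\xi^2$,
we obtain
\begin{align}
E/H^2&\ge\chi^2+w^2-\sigma^2+2\beta w(\alpha+w/\alpha-2)\nonumber\\
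&\ge\chi^2+w^2-\sigma^2-4\beta w(1-\sqrt w).\label{low2}
\end{align}

It remains to check the hypothesis of Lemma \ref{lem:scalar}. If
$\sigma\ge1$, then $w\ge\theta\sigma-\beta^2\ge\sigma$. If $\sigma<1$
and $[p(x),p(y)]$ meets both flat pieces of $G$, then $w\ge1$. If it
meets at most one of them, then
$w\ge\theta\sigma-\beta^2/2=\sigma+\beta^2(\sigma-1/2)$. Thus
(\ref{alt}) holds, and (\ref{low1}) or (\ref{low2}) gives $E\ge0$.
\end{proof}

\section{Main Results}

By Lemma \ref{lem:nec}, recovery is governed by the maximum over $\nu$
of
\[
r_\lambda(\nu)=\frac{\ln g_\lambda(\nu)}{\ln\nu},
\qquad\hbox{defined where }g_\lambda(\nu)\ge1.
\]
For $\lambda>2$, this function tends to $2$ from above as
$\nu\to\infty$. So it has a maximum, and the maximum exceeds $2$. We
show that a maximizer is always covered by one of the two constructions.

\begin{lemma}\label{lem:loc}
For $\lambda>2$, the function $r_\lambda$ has a maximizer $\nu$ such
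that either
\begin{itemize}
\item[(a)] $\lambda>6$ and $\nu\le2$, or
\item[(b)] $\lambda<7$, $\nu>4.4$ and $g_\lambda(\nu)>(\nu+2)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Two facts will be used for $\nu\le3$. First,
$\nu^{r_\lambda(5)}=(8\lambda+3)^{\log_5\nu}$ is concave in $\lambda$.
Second, the tangent to $\nu^{3/2}$ at $\nu=4$ gives
\begin{equation}
3A-1=3\nu-4\le\nu^{3/2}\le\nu^{r_2(5)}.\label{two}
\end{equation}
We write $x=\nu-2$.

\emph{Step 1: the interval $(2,3)$ can be discarded.} Let
$\lambda_0=6.45$ and $r_0=2.4847$. For $x\in[0,1]$, Taylor's formula
gives $\nu^{r_0}\ge5.597+6.953x+2.58x^2$. Since
$g_{\lambda_0}(\nu)=6.45(6.45+7.45x)/(7.45-x)$, we obtain
\[
(7.45-x)\big(\nu^{r_0}-g_{\lambda_0}(\nu)\big)\ge0.095-1.85x+9.6x^2>0.
\]
Moreover $r_{\lambda_0}(5)=2.48536\ldots$ and
$r_{\lambda_0}(1.93)=2.48479\ldots$ both exceed $r_0$.

For $2\le\lambda\le\lambda_0$, we claim that
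\[
g_\lambda(\nu)\le\frac{(\lambda+1)A-1}{1+(2-A)/\lambda_0}
\le\nu^{r_\lambda(5)}.
\]
The first inequality is clear. The second holds at $\lambda=2$ by
(\ref{two}) and at $\lambda_0$ by the above, so it holds in between by
concavity.

For $\lambda\ge\lambda_0$, we use
$g_\lambda(1.93)=0.93\lambda^2/(\lambda+1)-0.07$ to get
\[
\partial_\lambda\ln g_\lambda(\nu)
=\frac1\lambda-\frac1{\lambda+2-A}+\frac1{\lambda+1-1/A}
\le\frac2\lambda-\frac1{\lambda+1}
\le\partial_\lambda\ln g_\lambda(1.93).
\]
As $\ln\nu>\ln1.93$, the inequality $r_\lambda(\nu)\le r_\lambda(1.93)$
persists from $\lambda_0$ onwards.

\emph{Step 2: for $\lambda\le6$, the interval $(1,2]$ can be discarded.}
Here $g_\lambda(\nu)$ is convex in $\lambda$. So it is enough to check
$g_\lambda(\nu)\le\nu^{r_\lambda(5)}$ at $\lambda=2$ and $\lambda=6$.
The first follows from (\ref{two}). For the second, $r_6(5)>2.4$, and
Taylor's formula gives
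\[
\nu^{2.4}\ge5.27+6.33x+1.68x^2>\frac{36+43x}7=g_6(\nu),\qquad-1<x\le0.
\]

\emph{Step 3: for $\lambda\ge7$, the interval $[3,\infty)$ can be
discarded.} The minimum of $\nu^{2.6}/A^2$ is attained at $\nu=13/3$ and
exceeds $4$. Hence $g_7(\nu)\le3.75A^2<\nu^{2.6}$, whereas $r_7(2)>2.6$.
Also
$\partial_\lambda\ln g_\lambda(\nu)\le1/\lambda\le\partial_\lambda\ln g_\lambda(2)$.
So $r_\lambda(\nu)\le r_\lambda(2)$ for all $\lambda\ge7$.

\emph{Step 4.} By Steps 1--3, either (a) holds for some maximizer, or
$\lambda<7$ and there is a maximizer $\nu\ge3$. Assume the latter and
write $g=g_\lambda$. On $[3,\infty)$, the derivative $r_\lambda'$ has
the sign of $\Psi=(\nu g'/g)\ln\nu-\ln g$. We have
$\Psi'=(\nu g'/g)'\ln\nu<0$, because
\[
\frac{\nu g'}g=2+\frac{\lambda-1+3/A}{\lambda A/2+1-1/A}.
\]
At $\nu=4.4$, we have $g=5.78\lambda+2.4\in[13.96,42.86]$ and
\[
\Psi=\left(\frac{44}{17}-\frac{154}{85g}\right)\ln4.4-\ln g.
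\]
This decreases in $g$ on that range and exceeds $0.01$ at $g=42.86$. So
the maximizer satisfies $\nu>4.4$ and $\Psi(\nu)=0$.

At the maximizer write $g=\nu^2e^{2y}$, where $y>0$. The equation
$\Psi=0$ becomes
\[
\left(1-\frac{\nu-3}{2\nu}e^{-2y}\right)\ln\nu-(\nu-1)y=0.
\]
The left side is concave in $y$ and positive at $y=0$. To obtain
$g>(\nu+2)^2$, it suffices to show that it is also positive at
$y_0=\ln(1+2/\nu)$. Since $y_0\le1/\nu+1/(\nu+2)$, this follows from
\[
\frac{4(\nu^2-1)(\nu+2)}{\nu(\nu^2+11\nu+8)}\le\frac{4\nu+2}{\nu+9}<\ln\nu,
\qquad\nu\ge4.
\]
The first inequality reduces to $\nu^3-7\nu^2+30\nu+36\ge0$. The second
holds at $\nu=4$, and the derivatives satisfy $34/(\nu+9)^2<1/\nu$.
\end{proof}

We can now determine the threshold.

\begin{theorem}\label{thm:main}
Let $q\in(0,1)$, and let $\delta^*(q)$ be given by (\ref{dstar}).
\begin{itemize}
\item[(i)] For all $k,m,n$ and every $F:\R^n\to\R^m$ with
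$\delta_{2k}(F)<\delta^*(q)$, every $k$-sparse $x^*$ is the unique
minimizer of (\ref{lq}).
\item[(ii)] Let $\delta^*(q)<\delta<1$. There is $C=C(q,\delta)$ with
the following property. For all $k\ge C$ and $n\ge Ck$, there is a map
$F:\R^n\to\R^m$ with $m\le Ck\ln(en/k)$ and $\delta_{2k}(F)\le\delta$
for which some $k$-sparse $x^*$ is not a minimizer of (\ref{lq}).
\end{itemize}
\end{theorem}

\begin{proof}
We have $D_q>1$ and $L_q\ge2+2\sqrt2$, so $\delta^*(q)>1/2$. Since
\[
\lambda+\frac1{\lambda+1}=1+\frac{4\delta^2}{1-\delta^2},\qquad
\frac\lambda2=\frac\delta{1-\delta},
\]
the inequality $\delta\ge\delta^*(q)$ is equivalent to
\begin{equation}
\lambda+\frac1{\lambda+1}\ge L_q\qquad\hbox{or}\qquad\frac\lambda2\ge D_q.
\label{equiv}
\end{equation}
The same equivalence holds with strict inequalities.

(i) Choose $\delta\in(1/2,\delta^*(q))$ with $\delta_{2k}(F)\le\delta$.
Then $\lambda>2$. Suppose that $F(x^*+h)=F(x^*)$ with $h\ne0$ and
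$\|x^*+h\|_q\le\|x^*\|_q$. The triangle inequality for $\|\cdot\|_q^q$
gives $\|h_T\|_q\ge\|h_{T^c}\|_q$, where $T$ is the support of $x^*$.
The same then holds for the $k$ largest entries of $h$. By Lemma
\ref{lem:nec}, $\max r_\lambda\ge2/q$. By Lemma \ref{lem:loc},
$g_\lambda(\nu)\ge\nu^{2/q}$ for some $\nu\in(1,2]\cup[3,\infty)$. This
implies (\ref{equiv}), a contradiction.

(ii) Fix $\delta'\in(\delta^*(q),\delta)$ and let
$\lambda=2\delta'/(1-\delta')>2$. The first expression in (\ref{g}) is a
lower bound for $g_\lambda$ on all of $(1,\infty)$. This is clear for
$\nu\ge3$. On $[2,3]$ it holds because $g_\lambda$ is convex there, with
initial slope
$\lambda+\lambda^2/(\lambda+1)^2\ge\lambda+1/(\lambda+1)$. The strict
form of (\ref{equiv}) therefore gives $\max r_\lambda>2/q$.

Let $\nu_0$ be the maximizer given by Lemma \ref{lem:loc}, put
$\nu=\lfloor\nu_0k\rfloor/k$, and define $h$ by (\ref{h}). For large $k$
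we have $H^q>\nu>1$, and Lemma \ref{lem:short} or Lemma \ref{lem:long}
applies. It gives a map $F_0$ satisfying (\ref{N}) with $F_0(0)=F_0(h)$.
Extend $F_0$ to $\R^n$ by measuring each additional coordinate directly,
and extend $h$ by zeros. This preserves (\ref{N}).

All but at most four components of $F_0$ are linear. Its increments
along $2k$-sparse directions therefore lie in a union of $\binom n{2k}$
subspaces of dimension at most $2k+4$. For any $\epsilon\in(0,1)$, there
is a matrix $W$ with $O(\epsilon^{-2}k\ln(en/k))$ rows that preserves
squared norms on this union up to a factor $1\pm\epsilon$; a normalized
Gaussian matrix does so with positive probability, by the covering
argument of \cite{BDDW}. Put
\[
x^*=(\underbrace{-H,\ldots,-H}_k,0,\ldots,0),\qquad
F(x)=\sqrt{1-\delta'}\,WF_0(x-x^*).
\]
For $\epsilon=(\delta-\delta')/2$ we have $\delta_{2k}(F)\le\delta$.
Finally, $F(x^*+h)=F(x^*)$ and
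$\|x^*+h\|_q^q=k\nu<kH^q=\|x^*\|_q^q$.
\end{proof}

\begin{remark}
In terms of $\dl=\dl(q)$, the square of the first term in (\ref{dstar})
is
\[
\frac{3\dl-1}{3-\dl}=\dl^2-\frac{(1-\dl)^3}{3-\dl}.
\]
Thus $\delta^*(q)<\dl(q)$ for every $q\in(0,1)$. By Lemma \ref{lem:loc},
$\delta^*(q)$ equals the first term whenever $\delta^*(q)\ge7/9$, and
the second term whenever $\delta^*(q)\le3/4$. In particular, the gap
between the two thresholds is only of order $(1-\dl)^3$ as $q\to0$.
\end{remark}

\begin{remark}
As $q\to1$ we have $D_q\to1$, because $(\nu^2+2-\nu)/(\nu-1)^2\to1$ as
$\nu\to\infty$. Hence $\delta^*(q)\to1/2$. So the hypothesis
$\delta_{2k}\le1/2$ of Theorem \ref{thm:HS} suffices for all $q\in(0,1)$
and all nonlinear maps, and no larger constant does.
\end{remark}

\begin{remark}\label{rem:method}
Let $N_\delta(z)$ be the supremum of $\|\Phi z\|_2$ over all matrices
with $\delta_{2k}\le\delta$. The proof in \cite{HS} rules out a null
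vector $h$ by showing that
\[
\sqrt{1-\delta}\,\|u\|_2>N_\delta(h-u),
\]
with $u$ a $2k$-sparse part of $h$ and $N_\delta$ replaced by an upper
estimate. Now allow any $2k$-sparse $u$ and the exact value of
$N_\delta$. For $\delta<\delta^*(q)$, the proofs of Lemma \ref{lem:nec}
and Theorem \ref{thm:main}(i) show that this test rules out every
$h\ne0$ with $\|h_{T_0}\|_q\ge\|h_{T_0^c}\|_q$. For
$\delta>\delta^*(q)$, it cannot rule out the vector $h$ of Theorem
\ref{thm:main}(ii), because the integration in Lemma \ref{lem:key} gives
$\|F(x+z)-F(x)\|_2\le N_\delta(z)$. No refinement of the estimates
within this test can therefore reach the linear threshold, for any
$q\in(0,1)$.
\end{remark}

\section{Conclusion}

For every $q\in(0,1)$, we have found the sharp bound on $\delta_{2k}$,
uniform in $k$, under which $\ell_q$ minimization recovers $k$-sparse
vectors from noiseless nonlinear measurements. The bound has two
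regimes. For small $q$, the worst difference of two solutions has at
most $3k$ nonzero entries, and the threshold is very close to the linear
one. For $q$ near $1$, it has a long flat tail, and the threshold falls
to $1/2$. We have not determined the threshold for a fixed small $k$,
nor what happens at $\delta_{2k}=\delta^*(q)$. It would also be
interesting to know whether the two extremal maps have analogues for
Schatten-$q$ minimization.

\end{document}
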